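# The Sharp Cumulant Order for Blind Identification of Arbitrarily Many k-wise Independent Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

We study square, nonsingular mixtures of any number of sources, assuming only that every $k$ of the sources, and every $k$ of the outputs, are independent. We prove that each source with a nonzero cumulant of some order between $3$ and $2k-3$ is separated. Without noise, no moment assumption on the other sources is needed. With finite moments, Gaussian noise is allowed.

The order $2k-3$ is sharp, even for bounded, identically distributed sources. Moreover, for $k\ge3$, every bounded law with more than $2k$ support points and Gaussian moments up to order $2k-2$ can remain completely mixed once auxiliary bounded sources are added. Consequently, separating all sources at Kolmogorov distance at least $\varepsilon$ from the Gaussian laws, in every dimension, requires independence of order $\Theta(\varepsilon^{-2})$.

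**Key words and phrases:** Blind Identification, Signal Separation, Limited Independence, Darmois–Skitovich Theorem.

## 1 Introduction

Blind identification recovers unknown signals from their mixtures, using only statistical assumptions about the signals. The usual assumption is mutual independence (see [2]-[4]). This paper asks how much of that assumption is needed when the number of signals is unrestricted.

The observation model is

$$x=As+g, \tag{1}$$

where $s\in\mathbf R^n$ is the source vector, $A$ is an unknown nonsingular matrix, and $g$ is Gaussian noise. A separating system produces $y=Wx$, and we write $C=WA$. Suppose there is no noise and both the sources and the outputs are mutually independent. Then every non-Gaussian source is separated, by the Darmois–Skitovich theorem [2], [3] as applied by Comon [4].

In [1], Chen and Chen pointed out that independence is not necessary. Skewed sources are identified as soon as their third-order cross-moments vanish, a condition involving only three signals at a time. More generally, $k$-wise independence makes the cumulant tensors of orders up to $k$ diagonal, and so identifies sources with a nonzero cumulant of order $3,\dots,k$ (see [4]-[6]). Weaker zero patterns identify generic source laws [5], [7].

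However, $k$-wise independence constrains cumulants of every order, and these results leave open what the further constraints achieve. We show that they extend the guarantee from order $k$ to order $2k-3$, and no further. The extension has a short proof. Most of the work lies in the converse, which requires positive measures whose $k$-dimensional marginals are exactly product measures in two different bases.

Several tools come from earlier work. Contracting cumulants with the identity matrix goes back to Cardoso [8], and deducing moments from independent linear forms to Lancaster [9]. We use Hoeffding's decomposition [10]. Almost $k$-wise independent laws were corrected to exact ones, in a single basis, in [11], [12]. Hiding a moment-matched law among Gaussian coordinates is familiar from [13], and bounds for sums indexed by graphs from [14].

## 2 Main Results

### 2.1 Model Assumptions

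Throughout, $k\ge2$ and $C=(c_{ij})$ is nonsingular. A *cross-cumulant* is a joint cumulant involving at least two distinct components.

**Model A** (of order $r$).

A1: $s$ has finite moments of order $r$, and every cross-cumulant of order $r$ involving at most $k$ distinct components vanishes.

A2: The noise is Gaussian, with arbitrary covariance, and independent of $s$.

**Model B.**

B1: The components of $s$ are nonconstant and $k$-wise independent, meaning that any $k$ or fewer of them are mutually independent.

B2: There is no noise.

Model B makes no moment assumption. The *index* of a law is the least $r\ge3$ for which the cumulant $\kappa_r$ is nonzero or does not exist. Gaussian laws have index $\infty$. A source $s_j$ is *separated* in $y=Cs$ if one output is a multiple of $s_j$ and no other output involves $s_j$.

### 2.2 Theoretical Results

We first give two criteria for separation. The case $r=k=3$ of the first is the third-order criterion of [1].

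**Theorem 1** *Suppose that $3\le r\le 2k-3$, that Model A holds, and that $y$ also satisfies A1. If $\kappa_r(s_j)\neq0$, then column $j$ of $C$ has exactly one nonzero entry.*

**Theorem 2** *Suppose that Model B holds and that $y=Cs$ is $k$-wise independent. Then every source of index at most $2k-3$ is separated.*

For the converse, let $n=4^t$. Let $C_n$ be the $t$-th Kronecker power of the $4\times4$ matrix with diagonal entries $-\frac12$ and other entries $\frac12$. It is orthogonal, its row sums are $1$, and all its entries are $\pm n^{-1/2}$. Thus every output of $C_n$ contains every source with equal strength.

**Theorem 3** *Let $r\ge3$ and $k=\lfloor r/2\rfloor+1$. For all large $n=4^t$ there is a bounded random vector $s$ such that $s$ and $C_ns$ are both $k$-wise independent and all their $2n$ components have one common law, of index $r$.*

Hence *the noiseless model of $k$-wise independent sources of index at most $r$ is identifiable for every $n$, up to scaling and permutation, if and only if*

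$$k\ \ge\ \lfloor r/2\rfloor+2. \tag{2}$$

The failure is not confined to specially chosen laws.

**Theorem 4** *Let $k\ge3$. Let $\mu_1,\dots,\mu_m$ be bounded laws of mean $0$ and variance $1$, each with more than $2k$ support points and index at least $2k-1$. For all large $n=4^t$ there is a bounded random vector $s$ satisfying B1, with $s_j\sim\mu_j$ for $j\le m$, such that $C_ns$ is $k$-wise independent.*

All sources and outputs in Theorem 4 are bounded and nonconstant, so none is Gaussian.

Let $\delta_k$ be the supremum of the Kolmogorov distance from an unseparated source to the family of Gaussian laws. The supremum is over all $n$, $s$ and $C$ satisfying the hypotheses of Theorem 2.

**Theorem 5** *There are absolute constants $c_1,c_2>0$ such that $c_1k^{-1/2}\le\delta_k\le c_2k^{-1/2}$ for all $k\ge3$.*

For $k\ge3$, Theorems 2 and 4 decide whether separation is guaranteed for each individual bounded law with more than $2k$ support points, except at index exactly $2k-2$. At that index Theorem 3 gives laws that can stay mixed, but we do not prove that all can. We also do not classify unbounded laws, or laws with fewer support points, of index above $2k-3$.

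The case $r=3$ of Theorem 3 conflicts with the third-order uniqueness criterion stated in the preprint [7, Theorem 4.1]. That criterion already fails for the cubic $t_1^3+t_2^3+t_3^3-3t_1t_2t_3$, which is invariant under rotations about $(1,1,1)$. There is no conflict with generic identifiability.

### 2.3 Algorithm Design

Suppose that Model B holds with $k\ge3$ and finite moments of order $2k-3$. Given exact moments, the following procedure attains (2) while diagonalizing only tensors of orders three and four.

**Algorithm:**

Step 1: Center and whiten $x$. With the sources standardized, this gives $z=\sum_j s_jo_j$, where the $o_j$ are orthonormal.

Step 2: For $3\le r\le2k-3$, put $d=3$ if $r$ is odd and $d=4$ if $r$ is even. In the $r$-th cumulant tensor of $z$, take the trace over $(r-d)/2$ pairs of indices. Call the result $T_r$.

Step 3: Draw independent standard Gaussian vectors $v_r$. Contract $T_r$ with $d-2$ copies of $v_r$, and add the resulting matrices.

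Step 4: Project $z$ on the eigenvectors with nonzero eigenvalues.

To justify the procedure, take the traces in the basis $(o_j)$. Each cumulant that occurs involves at most $(r+d)/2\le k$ sources. Therefore

$$T_r=\sum_j\kappa_r(s_j)\,o_j^{\otimes d}.$$

The eigenvalue belonging to $o_j$ is $\sum_r\kappa_r(s_j)(o_j\cdot v_r)^{d-2}$. These eigenvalues are independent. Each has a continuous law if $s_j$ has index at most $2k-3$, and is zero otherwise. Almost surely, Step 4 returns exactly the sources of index at most $2k-3$.

## 3 Proofs of the Separation Criteria

**Proof of Theorem 1.** The noise does not affect cumulants of order $r\ge3$, so we may take $y=Cs$. Write $C^{-1}=(d_{ji})$.

Let $a+b=r$ with $1\le a,b\le k-1$. Consider the joint cumulant of $a$ copies of $s_j$ and $b$ copies of $y_i$. If we expand the copies of $y_i$ in the sources, each term involves at most $b+1\le k$ sources, one of which is $s_j$. Only the pure term survives. We may instead expand the copies of $s_j$ in the outputs. Comparing the two results gives

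$$c_{ij}^{\,b}\,\kappa_r(s_j)=d_{ji}^{\,a}\,\kappa_r(y_i). \tag{3}$$

Since $3\le r\le2k-3$, both $a=\lfloor(r-1)/2\rfloor$ and the next value of $a$ are admissible. If $c_{ij}\ne0$, dividing the two equations gives $d_{ji}c_{ij}=1$. But $\sum_i d_{ji}c_{ij}=1$, so exactly one $c_{ij}$ is nonzero. ∎

**Lemma 1** *Suppose that $s$ and $y=Cs$ are pairwise independent and the sources are nonconstant. After permuting rows and columns, $C=D\oplus C'$, where $D$ is diagonal and every column of $C'$ has at least two nonzero entries. The sources belonging to $C'$ have moments of all orders.*

**Proof.** Columns with a single nonzero entry use distinct rows. Placing them first gives

$$C=\begin{pmatrix}D&B\\0&C'\end{pmatrix},$$

with $C'$ nonsingular. Let $M$ be the set of remaining columns, and put $G(L)=\sum_{j\in M}P(|s_j|>L)$.

Choose $L_0$ with $\sum_lP(|s_l|>L_0)\le\frac12$. Pairwise independence gives

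$$P\big(|s_j|>L,\ |s_l|\le L_0\text{ for all }l\ne j\big)\ge\tfrac12P(|s_j|>L).$$

A column $j\in M$ has a nonzero entry in some lower row $i$, and another in a row $i'\neq i$. Hence, for some $c>0$ and all large $L$,

$$P(|s_j|>L)\le2P(|y_i|>cL)\,P(|y_{i'}|>cL).$$

The output $y_i$ involves only sources in $M$. Thus $G(L)\le o(1)\,G(c'L)$ for some $c'\in(0,1)$. For each $p$ this gives $L^pG(L)\le(c'L)^pG(c'L)$ for large $L$. So $L^pG(L)$ is bounded, and the sources in $M$ have all moments. Center them.

An upper output has the form $y_i=ds_i+Z$. Here $Z$ is a linear combination of the sources in $M$, and also of the lower outputs. Pairwise independence on both sides yields

$$E\big[Z\big(\arctan(ds_i+Z)-\arctan(ds_i)\big)\big]=0.$$

The integrand is positive wherever $Z\neq0$, so $Z=0$. The sources in $M$ are uncorrelated and nonconstant, and therefore $B=0$. ∎

**Proof of Theorem 2.** The sources belonging to $D$ are separated. Those belonging to $C'$ have all moments. By Theorem 1 applied to $C'$, their cumulants of orders $3,\dots,2k-3$ vanish. ∎

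## 4 Construction of Mixed Solutions

We build a measure with nearly the required marginals and then correct it exactly. A tensor lemma handles the moments of order at most $2k$. Above that order, a correction made in one basis is almost invisible in the other.

### 4.1 Notation

Fix $k$ and $\mu=\mu_1\otimes\dots\otimes\mu_m$ as in Theorem 4. For Theorem 3 take $m=0$ and allow $k=2$. Put

$$C=C_n,\qquad \rho=n^{-1/2},\qquad R=\log n.$$

Constants may depend on $k$ and $\mu$. The notation $\tilde O$ also allows a fixed power of $\log n$. A quantity is *negligible* if it is $O(n^{-p})$ for every $p$.

Let $e_j$ be the standard basis and $f_i$ the rows of $C$, so that $y_i=f_i\cdot s$. Write $s=(\xi,s')$, where $\xi$ consists of the first $m$ coordinates. Let $\gamma$ denote standard Gaussian measure in any dimension, and set

$$N=\mu(d\xi)\otimes\gamma(ds').$$

Subscripts $J$ and $I$ on a measure denote its marginals in $s_J$ and $y_I$ respectively.

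Let $H_d$ be the monic Hermite polynomials. The Hermite moment tensors $h_r(\Lambda)$ of a signed measure $\Lambda$ are the symmetric tensors defined by

$$\int e^{\theta\cdot s-|\theta|^2/2}\,d\Lambda=\sum_r\frac{\langle h_r(\Lambda),\theta^{\otimes r}\rangle}{r!}.$$

In any orthonormal basis, their entries are integrals of products of Hermite polynomials in the coordinates.

### 4.2 Moments of Low Order

On $(\mathbf R^n)^{\otimes r}$ with the Euclidean norm, let $\Pi$ be the projection that keeps the entries with at most $k$ distinct indices in the basis $(e_j)$. Define $\Pi'$ in the same way for $(f_i)$.

Consider tensor products, with the slots in any order, of:

- $n_e$ factors of the form $e_j^{\otimes d}$ with $d\ge1$, of total order $d_e$;
- $n_f$ factors of the form $f_i^{\otimes d}$ with $d\ge1$, of total order $d_f$;
- $c$ copies of the identity matrix.

Let $\mathcal C_r$ be the span of those products for which

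$$n_e+d_f+c\le k,\qquad n_f+d_e+c\le k,\qquad d_e+d_f+2c=r. \tag{4}$$

Expanding in either basis shows that both $\Pi$ and $\Pi'$ fix every element of $\mathcal C_r$.

**Lemma 2** *Let $r\le2k$ and let $n$ be large. Suppose that $U=\Pi U$ and $V=\Pi'V$ are symmetric and $U-V\perp\mathcal C_r$. Then there is a symmetric $Z$ with*

$$\Pi Z=U,\qquad\Pi'Z=V,\qquad\|Z\|=O(\|U\|+\|V\|).$$

**Proof.** The case $r=0$ is trivial. For a partition $\pi$ of the $r$ slots, let $E_\pi$ keep the entries in the basis $(e_j)$ whose indices are constant on the blocks. Define $E'_\sigma$ likewise for $(f_i)$.

We have $\Pi=1-\prod_{|\pi|\le k}(1-E_\pi)$ and $E_\pi E_{\pi'}=E_{\pi\vee\pi'}$. Thus $\Pi\Pi'$ is a fixed linear combination of operators $E_\pi E'_\sigma$ with $|\pi|,|\sigma|\le k$.

Form the bipartite multigraph whose vertices are the blocks of $\pi$ and $\sigma$ and whose edges are the slots. The operator $E_\pi E'_\sigma$ is a tensor product of contractions, one for each connected component. In the natural orthonormal bases, the matrix of a component is

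$$M\big[(j_v),(i_w)\big]=\prod_{\text{edges }vw}c_{i_wj_v}.$$

A star with simple edges gives the orthogonal projection onto the span of the $e_j^{\otimes d}$, or of the $f_i^{\otimes d}$. An isolated double edge gives the orthogonal projection onto the identity matrix, since $c_{ij}^2=1/n$. We claim that every other component has norm at most $\rho$.

Delete the leaves of such a component. A connected graph remains, with $p\ge2$ vertices and $q$ edges. Let $l$ of these vertices be adjacent to a deleted leaf.

In the bilinear form $a^{T}Mb$, sum over the leaf indices first. The $d$-th tensor powers of the rows of $C$ are orthonormal, as are those of its columns. So this replaces $a,b$ by arrays of no larger norm. Each of the $l$ distinguished indices now occurs in both arrays, and each other index occurs in one. Cauchy–Schwarz gives

$$\|M\|\le\rho^{\,q}\,n^{(p-l)/2}=\rho^{\,q-p+l}.$$

If $q=p-1$, the remaining graph is a tree. Its end vertices were adjacent to deleted leaves, so $l\ge2$. Hence the exponent is at least $1$ unless $q=p$ and $l=0$.

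In that last case the component is a cycle of length $2t$, with $t\ge2$. With cyclic subscripts,

$$MM^{T}[j,j']=\prod_{v=1}^{t}K_v[j'_v,j'_{v+1}],\qquad K_v=C^{T}\operatorname{diag}_i(c_{ij_v}c_{ij_{v+1}})\,C.$$

Each $K_v$ has Frobenius norm $\rho$. Writing $|K_v|$ for entrywise absolute values, every absolute row sum of $MM^T$ is at most $\operatorname{tr}(|K_1|\cdots|K_t|)\le\rho^t\le\rho^2$. This proves the claim.

Thus each $E_\pi E'_\sigma$ either has norm at most $\rho$ or is an orthogonal projection onto a subspace of $\mathcal C_r$. It follows that $\Pi\Pi'$ has norm $O(\rho)$ on $\mathcal C_r^\perp$, a subspace preserved by $\Pi$ and $\Pi'$. We can therefore solve

$$X-\Pi\Pi'X=\Pi(U-V)$$

by a Neumann series, with $\Pi X=X$. Take $Z=V+(1-\Pi')X$. It is symmetric because $\Pi$ and $\Pi'$ commute with permutations of the slots. ∎

**Lemma 3** *The tensor $\sum_ju_je_j^{\otimes r}-\sum_iv_if_i^{\otimes r}$ is orthogonal to $\mathcal C_r$ in each of the following cases:*

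1. *$r=2k-2$, and all $u_j$ and $v_i$ are equal;*
2. *$r=2k-1$ and $v=Cu$;*
3. *$r=2k$ and $\sum u_j=\sum v_i$.*

**Proof.** By (4), $n_e+n_f\le2k-r\le2$. Each identity factor contributes a factor $1$ to each term of the pairing.

If there is no other factor, then $r$ is even and the pairing is $\sum u_j-\sum v_i=0$.

Suppose there is one other factor, which by symmetry we take to be $e_j^{\otimes d}$. Then $d+c\le k$, so $(d,r)$ is $(1,2k-1)$ or $(2,2k-2)$. The pairing is $u_j-\sum_iv_ic_{ij}^d=0$.

If there are two, then $r=2k-2$ and both inequalities in (4) are equalities. The two factors form $e_j\otimes e_l$, $f_i\otimes f_l$, or $e_j^{\otimes d}\otimes f_i^{\otimes d}$. Each of the two sums then gives the common coefficient times $\delta_{jl}$, $\delta_{il}$, or $c_{ij}^d$, respectively. ∎

### 4.3 Gaussian Estimates

For a function $g$ of $O(1)$ coordinates, put

$$[g]=\operatorname*{ess\,sup}_z\ |g(z)|\,(1+|z|)^{-D_0}.$$

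Here $D_0$ is a constant exceeding the degrees of all polynomials used below. The reference measure is $N$ for $s$-coordinates and $\gamma$ for $y$-coordinates.

An *$s$-sum* is a sum $G=\sum_Jg_J(s_J)$ over sets of size $O(1)$, in which each $g_J$ has zero integral in each of its variables under $N$. A *$y$-sum* is defined in the same way, using $y$ and $\gamma$. Put

$$\|G\|_*=\Big(\sum[g_J]^2\Big)^{1/2}.$$

Let $G^{\le k}$ consist of the terms with at most $k$ variables. The other terms do not affect the $k$-dimensional marginals of $GN$ in $s$, or of $G\gamma$ in $y$, respectively.

By Hoeffding's orthogonal decomposition, a polynomial of bounded degree is a sum of either kind. Its $*$-norm is at most a constant times its norm in $L^2(N)$ or $L^2(\gamma)$, respectively, by equivalence of norms in finite dimension.

A *conditioning* fixes $\xi\in\operatorname{supp}\mu$ and either $k$ coordinates $s_J$ or $k$ coordinates $y_I$, at values in $[-R,R]$. All other coordinates, in either basis, are called *free*. The conditional law is the same Gaussian law under $N$ and under $\gamma$. We denote its expectation by $E_*$.

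**Lemma 4** *The following hold uniformly over conditionings.*

*(a) Let $g$ depend on $O(1)$ free coordinates from one basis. If $g$ is orthogonal in $L^2(\gamma)$ to all polynomials of degree less than a fixed $d$, then $|E_*g|=\tilde O(\rho^d)\|g\|_{L^2(\gamma)}$.*

*(b) The complement of $\Omega_0=\{\max_j|s_j|\le R,\ \max_i|y_i|\le R\}$ has negligible probability.*

*(c) For every $s$-sum or $y$-sum $G$ and fixed even $q$, we have $(E_*G^q)^{1/q}=\tilde O(\|G\|_*)$.*

**Proof.** The fixed directions have Gram matrix $I+O(\rho)$. Each free direction has inner product $0$ or $\pm\rho$ with each of them. Hence $O(1)$ free coordinates from one basis have conditional mean $v=\tilde O(\rho)$ and covariance $I-\Gamma$, with $0\le\Gamma=O(\rho^2)$. A union bound gives (b).

The Hermite generating function of this law is $\exp(\theta\cdot v-\theta^T\Gamma\theta/2)$. Put $\lambda=\rho\log^2n$. The degree-$j$ Hermite part of its density relative to $\gamma$ is $\lambda^j$ times that of the Gaussian law with mean $v/\lambda$ and covariance $I-\Gamma/\lambda^2$. The latter density has $L^2(\gamma)$ norm $O(1)$. This proves (a).

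For (c), substitute the fixed values and collect terms with the same free variables. This multiplies $\|G\|_*$ by $\tilde O(1)$. Now expand the $q$-th power.

Suppose that exactly $d$ indices occur only once among $J_1,\dots,J_q$. The product $\prod g_{J_t}$ integrates to zero in each of those variables, so it is orthogonal to polynomials of degree less than $d$. By (a), its expectation is $\tilde O(\rho^d)\prod[g_{J_t}]$.

Group the terms by their pattern of equal indices; there are $O(1)$ patterns. Regard each factor $\rho$ as an entry of the unit vector $(\rho,\dots,\rho)$, attached to one singly occurring index. Every index then occurs in at least two arrays. Applying Cauchy–Schwarz one index at a time bounds the sum by the product of the Euclidean norms of the arrays. This proves (c). ∎

**Lemma 5** *Let $u$ consist of $\xi$ and at most $k$ further $s$-coordinates, and let $s''$ be the rest. Suppose that a signed measure $\tau(du)$ annihilates polynomials of degree less than a fixed $d$. Let $P(s'')$ be a polynomial of bounded degree, and let $|I|,|I'|\le k$. On $[-R,R]^I$, the $y_I$-marginal of*

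$$g(y_{I'})\cdot\big(\tau\otimes P\gamma\big)$$

*has density relative to $\gamma$ bounded by*

$$\tilde O(\rho^d)\,[g]\,\|P\|_{L^2(\gamma)}\int e^{|u|}\,d|\tau|.$$

**Proof.** Write $Y=y_{I\cup I'}=Bu+Y''$, where $\|B\|=O(\rho)$ and $Y''$ is linear in $s''$. Under $P\gamma$, the vector $Y''$ has a Lebesgue density $\chi$. It equals the Gaussian density with covariance $I-BB^T$, multiplied by the polynomial $E[P\mid Y'']$. The coefficients of this polynomial are $O(\|P\|_2)$.

Under $\tau\otimes P\gamma$, the density of $Y$ is $\int\chi(Y-Bu)\,d\tau$. Expand in $Bu$. The terms of degree less than $d$ integrate to zero, and the remainder is at most

$$O(\rho^d\|P\|_2)\int_0^1\!\!\int(1+|Y|+|u|)^{O(1)}e^{-|Y-tBu|^2/2}\,d|\tau|\,dt.$$

Multiply by $|g|$ and integrate out the coordinates in $I'\setminus I$. For $y_I\in[-R,R]^I$ and large $n$,

$$e^{-|y_I-t(Bu)_I|^2/2}\le e^{-|y_I|^2/2}\,e^{|u|/2}.$$

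The remaining polynomial factor is $\tilde O(e^{|u|/2})$, which gives the bound. ∎

Taking $\tau=\mu-\gamma$ gives

$$dN_I/d\gamma=1+\tilde O(\rho^{2k-1})\quad\text{on }[-R,R]^I. \tag{5}$$

### 4.4 Exact Correction of Marginals

A *datum* consists of two families of signed measures, $\alpha_J$ in $s_J$ and $\beta_I$ in $y_I$, indexed by the sets of size $k$. They are supported in $[-R,R]^k$ and have bounded densities relative to $N_J$ and $\gamma$, respectively. Within each family, marginals on common coordinates agree, as do total masses. The *size* of the datum is the largest supremum norm of these densities.

A datum determines an $s$-sum $F$ with terms

$$F_J=\sum_{K\subseteq J}(-1)^{|J\setminus K|}\frac{d\alpha_K}{dN_K},\qquad|J|\le k.$$

The measure $FN$ has marginals $\alpha_J$. In the same way there is a $y$-sum $G$ such that $G\gamma$ has marginals $\beta_I$. The datum is *compatible* if

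$$\Pi h_r(FN)-\Pi'h_r(G\gamma)\perp\mathcal C_r,\qquad0\le r\le2k. \tag{6}$$

The two families of marginals of any one signed measure satisfy (6), because $\Pi$ and $\Pi'$ fix $\mathcal C_r$.

**Lemma 6** *Let $\Omega\subseteq\Omega_0$ have a complement of negligible probability, uniformly over conditionings. For large $n$, every compatible datum of size $\varepsilon$ consists of the marginals of a measure $\psi N$, where $\psi$ vanishes outside $\Omega$ and*

$$|\psi|\le2n^{k/2+1/4}\,\varepsilon.$$

**Proof.** It suffices to treat a datum of size $1$ and find $\psi$, supported in $\Omega$ and bounded by $n^{k/2+1/4}$, that leaves a residual datum of size at most $\frac12$. The residual is again compatible, so we can iterate and sum a geometric series.

*Step 1: low moments.* The two tensors in (6) have $O(n^k)$ nonzero entries in their own bases, each $O(1)$. Apply Lemma 2 for every $r\le2k$. This gives a polynomial $\tilde p$ of degree at most $2k$, with $\|\tilde p\|_{L^2(\gamma)}=O(n^{k/2})$, such that the marginals of $\tilde p\gamma$ have the same moments as the datum up to order $2k$.

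Each $\mu_j$ has more than $2k$ support points. So the products $H_a(\xi)$, for multi-indices $|a|\le2k$, are linearly independent in $L^2(\mu)$. Let $(q_a)$ be the dual basis of their span. Then

$$\tau_a=q_a\mu-\frac{H_a}{a!}\,\gamma$$

annihilates polynomials of degree at most $2k$. Write

$$\tilde p=\sum_a\frac{H_a(\xi)}{a!}P_a(s'),\qquad p=\sum_aq_a(\xi)P_a(s').$$

The measures $pN$ and $\tilde p\gamma$ have the same moments up to order $2k$, and $\|p\|_{L^2(N)}=O(n^{k/2})$.

*Step 2: higher moments.* Form the $s$-sum $F^\circ=F-p^{\le k}$ and the $y$-sum $G^\circ=G-\tilde p^{\le k}$. Their $k$-dimensional marginals annihilate polynomials of degree at most $2k$. The reference measures are products, so each individual term is also orthogonal to all such polynomials.

Both sums have $*$-norm $O(n^{k/2})$. Hence

$$\sum_J[F^\circ_J]+\sum_I[G^\circ_I]=O(n^k).$$

Set

$$\tilde\psi=p+F^\circ+q_0(\xi)\,G^\circ.$$

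The $s_J$-marginal of $(p+F^\circ)N$ is exactly $\alpha_J$. By Lemma 4(a), the last term of $\tilde\psi$ changes its density on $[-R,R]^k$ by

$$\tilde O(n^k\rho^{2k+1})=\tilde O(\rho).$$

The $y_I$-marginal of $(\tilde p+G^\circ)\gamma$ is exactly $\beta_I$. Moreover,

$$\tilde\psi N-(\tilde p+G^\circ)\gamma=\sum_a\tau_a\otimes P_a\gamma+\sum_JF^\circ_JN+\sum_{I'}G^\circ_{I'}\cdot(\tau_0\otimes\gamma).$$

Lemma 5 applies to every term with $d=2k+1$. The total error in the density on $[-R,R]^k$ is again $\tilde O(n^k\rho^{2k+1})=\tilde O(\rho)$.

*Step 3: truncation.* Let $\psi$ equal $\tilde\psi$ on $\Omega\cap\{|\tilde\psi|\le n^{k/2+1/4}\}$, and zero elsewhere. By Lemma 4(c), every fixed conditional $L^q$ norm of $\tilde\psi$ is $\tilde O(n^{k/2})$. Markov's inequality and Cauchy–Schwarz show that $E_*|\psi-\tilde\psi|$ is negligible.

Averaging over $\xi$ and using (5), we see that the marginal densities on $[-R,R]^k$ change negligibly. The marginals of $\psi N$ vanish outside that cube. The residual therefore has size $\tilde O(\rho)\le\frac12$. ∎

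### 4.5 Proofs of Theorems 3–5

Given numbers $t_1,\dots,t_{2k}=O(\rho)$, there is a probability law $\nu[t]$ on $[-R,R]$ with $\int H_d\,d\nu[t]=t_d$ for $1\le d\le2k$ and

$$\frac{d\nu[t]}{d\gamma}=1+\sum_d\frac{t_d}{d!}H_d+\text{a negligible term}. \tag{7}$$

Indeed, restricting to $[-R,R]$ changes the Gram matrix of $H_0,\dots,H_{2k}$ negligibly. A polynomial with negligible coefficients therefore restores the exact moments. The density is $1+\tilde O(\rho)$, so it is positive.

**Proof of Theorem 3.** Here $r=2k-1$ or $r=2k-2$. Let $\nu=\nu[t]$, with $t_r=n^{-k}$ and all other $t_d=0$. This law has index $r$.

Let $P$ and $Q$ be the product measures $\nu^{\otimes n}$ in the coordinates $s$ and $y$. Since $2r>2k$, their only nonzero Hermite tensors of orders $1,\dots,2k$ are

$$h_r(P)=n^{-k}\sum_je_j^{\otimes r},\qquad h_r(Q)=n^{-k}\sum_if_i^{\otimes r}.$$

The difference is orthogonal to $\mathcal C_r$ by Lemma 3, since the row sums of $C$ are $1$.

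Put $\Lambda_0=\mathbf 1_{\Omega_0}N$. The datum $(P-\Lambda_0)_J$, $(Q-\Lambda_0)_I$ is compatible, and has size $\tilde O(n^{-k})$ by (7) and Lemma 4(b). Lemma 6 gives $\psi=o(1)$, supported in $\Omega_0$. The measure $\Lambda_0+\psi N$ is positive and has marginals $P_J$ and $Q_I$. It is the required law. ∎

**Proof of Theorem 4.** Let $P=\mu\otimes\nu[0]^{\otimes(n-m)}$ in the coordinates $s$. Write $u_{d,j}$ for the $d$-th Hermite moment of its $j$-th factor.

Let $Q$ be the product, in the coordinates $y$, of the laws $\nu[(v_{d,i})_d]$, where

$$v_{2k-1,i}=\sum_jc_{ij}u_{2k-1,j}=O(\rho),\qquad v_{2k,i}=\frac1n\sum_ju_{2k,j},$$

and $v_{d,i}=0$ for $d\le2k-2$. The Hermite tensors of $P$ and $Q$ vanish in orders $1,\dots,2k-2$. In orders $2k-1$ and $2k$ they are diagonal in their own bases. By Lemma 3,

$$h_r(P)-h_r(Q)\perp\mathcal C_r,\qquad r\le2k. \tag{8}$$

We next construct a positive measure with nearly these marginals. Put

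$$X_i=\sum_d\frac{v_{d,i}}{d!}H_d(y_i),\qquad\omega^2=\sum_{j\le m}\frac{u_{2k-1,j}^2}{(2k-1)!}.$$

The number $\omega$ does not depend on $n$, and $\sum_iE_\gamma X_i^2=\omega^2+O(1/n)$.

Suppose first that $\omega>0$, and let $Z$ be standard Gaussian. There is a strictly positive polynomial $\Phi$ with

$$E[\Phi(Z)H_d(Z)]=\omega^d,\qquad0\le d\le k. \tag{9}$$

Otherwise, separation from a convex cone gives a nonzero polynomial $\ell$ of degree at most $k$ with $E\ell(Z+\omega)\le0$ and $E[\Phi(Z)\ell(Z)]\ge0$ for all strictly positive polynomials $\Phi$. Take $\Phi$ to be a square plus a small constant. Since polynomials are dense in $L^2((1+|\ell|)\gamma)$, we get $\ell\ge0$, a contradiction.

Write $\Phi=\sum_{d\le d_0}a_d\,\omega^dH_d/d!$, so that $a_0=\dots=a_k=1$. Define

$$w=\sum_{d\le d_0}a_d\sum_{|S|=d}\ \prod_{i\in S}X_i.$$

If $\omega=0$, use the same formula with $d_0=k$ and all $a_d=1$. In either case $w$ is a $y$-sum with $\|w\|_*=O(1)$.

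We claim that, for a constant $c>0$, the set $\Omega=\Omega_0\cap\{w\ge c\}$ satisfies the hypothesis of Lemma 6. If $\omega=0$, then $\|w-1\|_*=O(\rho)$, and Lemma 4 proves the claim.

If $\omega>0$, put $S_j=\sum_iX_i^j$. We have $\|S_1\|_*=O(1)$ and $\|S_2-\omega^2\|_*=O(\rho)$. By Lemma 4, outside a set of negligible conditional probability,

$$|S_1|\le n^{1/(8d_0)},\qquad|S_2-\omega^2|\le n^{-1/4},\qquad S_j=\tilde O(\rho)\quad(3\le j\le d_0).$$

The last bounds hold throughout $\Omega_0$. Newton's identities now give

$$\sum_{|S|=d}\prod_{i\in S}X_i=\frac{\omega^dH_d(S_1/\omega)}{d!}+o(1).$$

Thus $w=\Phi(S_1/\omega)+o(1)$. Since $\min\Phi>0$, the claim follows.

By Lemma 4(a), a product of $d\ge1$ distinct free factors $X_i$ has conditional expectation $\tilde O(\rho^d\rho^{(2k-1)d})=\tilde O(n^{-kd})$. There are $O(n^d)$ such products. Hence, under every conditioning,

$$E[w\mid\xi,s_J]=1+\tilde O(n^{1-k}),\qquad E[w\mid\xi,y_I]=\prod_{i\in I}(1+X_i)+\tilde O(n^{1-k}).$$

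Restricting $w$ to $\Omega$ changes these expectations negligibly, by Lemma 4(c).

Put $\Lambda_0=w\mathbf 1_\Omega N$. By (5) and (7), the datum $(P-\Lambda_0)_J$, $(Q-\Lambda_0)_I$ has size $\tilde O(n^{1-k})$. It is compatible by (8). Since $k\ge3$, Lemma 6 gives a correction supported in $\Omega$ with

$$|\psi|=\tilde O(n^{5/4-k/2})=o(1).$$

On $\Omega$ we have $w\ge c$, so $\Lambda_0+\psi N$ is positive. It has bounded support and marginals exactly $P_J$ and $Q_I$. It is the required law. ∎

**Proof of Theorem 5.** Put $q=k-2$. By Lemma 1 and Theorem 2, a standardized unseparated source has the first $2q$ Gaussian moments. Its characteristic function $\varphi$ therefore satisfies

$$|\varphi(t)-e^{-t^2/2}|\le\frac{2(t^2/2)^q}{q!}.$$

Esseen's inequality [15, XVI.3] bounds its Kolmogorov distance from the standard Gaussian law by an absolute constant times

$$\int_{-T}^{T}\frac{|\varphi(t)-e^{-t^2/2}|}{|t|}\,dt+\frac1T.$$

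For $T=\sqrt{q/2}$, this is $O\big((e/4)^q+q^{-1/2}\big)=O(k^{-1/2})$, with absolute constants.

For the lower bound, take the Gauss–Hermite quadrature law with $2k+1$ nodes. It has the first $4k+1$ Gaussian moments, so Theorem 4 applies. Its atom at zero has mass

$$\prod_{j=1}^k\frac{2j}{2j+1}\ge(2k+1)^{-1/2}.$$

Its Kolmogorov distance from any continuous law is at least half this mass. ∎
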